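# Deep neural networks can trade Lipschitz stability for noise dampening at a sharp rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reconstruction map for an inverse problem should have a small Lipschitz constant, and it should dampen random noise. We determine how far these two demands are compatible. Suppose that the exact data form a $d$-dimensional $C^s$ manifold in $\mathbb R^D$ on which the inverse operator is $L$-Lipschitz. An $L$-Lipschitz extension to $\mathbb R^D$ can be forced to pass on all of the noise. We construct a $(1+\varepsilon)L$-Lipschitz extension whose mean squared response to Gaussian noise of variance $\sigma^2$ per measurement is $\mathcal O(L^2\sigma^2\varepsilon^{-d/(d+2s)})$. This holds at every input and every noise level, independently of $D$, and the exponent is optimal. For arbitrary bounded data sets, we show that power laws for this trade-off are equivalent to power laws for Gaussian small ball probabilities. ReLU networks of polynomial size attain the upper bounds.

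## 1 Introduction

Many inverse problems become Lipschitz stable once the unknown is restricted to a low-dimensional model. The exact measurements then fill a set $\mathcal M\subset\mathbb R^D$, and the solution is a Lipschitz function $f\colon\mathcal M\to\mathbb R^q$ of the data. Actual measurements do not lie in $\mathcal M$. Every solver, whether a neural network or not, therefore chooses an extension of $f$, and this choice decides how it reacts to perturbations.

Lerma Pineda and Petersen [16] call a network robust if it is Lipschitz continuous and dampens noise. They construct networks which, on a $d$-dimensional manifold, let through a fraction of the energy of Gaussian noise that decays like $1/D$. They do not estimate the global Lipschitz constant of these networks. Kirszbraun's theorem provides an extension with the best possible Lipschitz constant, but says nothing about dampening.

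The two halves of this notion of robustness are in conflict. A $1$-Lipschitz map that fixes $\mathcal M$ also fixes its convex hull, see (4.1). Even for a curve, this hull can have interior points, and at such points small noise is not dampened at all. We therefore ask: *how much dampening can be bought by letting the Lipschitz constant exceed its optimal value by a factor $1+\varepsilon$?*

### 1.1 Our contribution

Throughout, $\mathcal M\subset\mathbb R^D$ is bounded and has at least two points, and $G$ is a standard Gaussian vector in $\mathbb R^D$.

**Definition 1.1.** A map $g\colon\mathbb R^D\to\mathbb R^q$ is *$\kappa$-dampening* if
$$\mathbb E|g(y+\sigma G)-g(y)|^2\le\kappa\sigma^2\qquad\text{for all }y\in\mathbb R^D,\ \sigma>0.\tag{1.1}$$
For $\varepsilon\in(0,1]$, let $\kappa_{\mathcal M}(\varepsilon)$ be the infimum of all $\kappa$ such that, for every $q$, every $1$-Lipschitz $f\colon\mathcal M\to\mathbb R^q$ has a $(1+\varepsilon)$-Lipschitz, $\kappa$-dampening extension.

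The noise has energy $D\sigma^2$, so the dampening factor is $\kappa/D$. Kirszbraun's theorem gives $\kappa_{\mathcal M}\le D$. We require (1.1) at all $y$ because modeling and discretization errors move the data off $\mathcal M$ before any noise is added.

For $d,s\in\mathbb N$ and $B>0$, let $\mathcal F(d,s,B)$ consist of all $F\in C^s([0,1]^d;\mathbb R^D)$, with $D$ arbitrary, such that
$$|F(p)-F(p')|\ge|p-p'|\qquad\text{and}\qquad|\partial^kF|\le B\quad\text{for }1\le|k|\le s .$$
One may think of $F$ as a discretized forward operator composed with a parametrization of the unknowns. For such data manifolds, our results take the following form.

**Theorem 1.2.** *Let $d,s\in\mathbb N$, $B>0$ and $\varepsilon\in(0,1]$.*

1. *If $\mathcal M=F([0,1]^d)$ with $F\in\mathcal F(d,s,B)$, then $\kappa_{\mathcal M}(\varepsilon)\le C(d,s,B)\,\varepsilon^{-d/(d+2s)}$.*
2. *If $B\ge B_0(d,s)$, then there is such an $\mathcal M$ with $\kappa_{\mathcal M}(\varepsilon)\ge c(d,s)\,\varepsilon^{-d/(d+2s)}$, where $c(d,s)>0$.*

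The upper bound is a special case of our main result, Theorem 3.1. It bounds $\kappa_{\mathcal M}$, for every set $\mathcal M$, in terms of a Gaussian small ball function $\varphi_{\mathcal M}$.

Our second contribution is that this function is the right invariant for each individual set. Theorem 4.1 states that, for every $\beta>0$,
$$\sup_{0<\varepsilon\le1}\varepsilon^{\beta/(\beta+2)}\kappa_{\mathcal M}(\varepsilon)\ \asymp\ \Big(\sup_{\theta>0}\theta^\beta\varphi_{\mathcal M}(\theta)\Big)^{2/(\beta+2)},$$
with constants that depend on $\beta$ alone.

Third, Theorem 5.1 shows that ReLU networks achieve the upper bounds on a cube containing $\mathcal M$. Their size is polynomial in the dimensions, the inverse accuracy, $1/\varepsilon$, and a covering number of $\mathcal M$.

The idea behind the main result is as follows. It suffices to extend the identity of $\mathcal M$, and we do so by the gradient of a convex function $\psi$. The largest eigenvalue of $\nabla^2\psi$ controls the Lipschitz constant, and its trace controls the dampening. For every $x\in\mathcal M$ and every scale $r$ we build a smooth convex function $U_{x,r}$ with Hessian at most $1+\varepsilon$. Its Laplacian may be large. However, at a point where $U_{x,r}$ is the smallest member of the family, the optimality condition in $r$ forces the Laplacian to be small. The convex envelope of $\min_{x,r}U_{x,r}$ then inherits both bounds.

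### 1.2 Related work

#### 1.2.1 Noise dampening and denoising

The closest work is [16]. For a manifold with $J$ charts of radius $\delta_0$, it bounds the response to noise by $\mathcal O(\sigma^2(d+\log J))$ plus remainder terms. The bound applies at points of $\mathcal M$ and for $\sigma\lesssim\delta_0/\sqrt D$. Taking $\varepsilon=1$ in Remark 2.5, we obtain the same factor at all points and all noise levels, without remainders and with Lipschitz constant $2$. In other respects [16] is stronger: its networks are smaller, it treats training, and it has a supremum over $\mathcal M$ inside the expectation.

Risk bounds for $1$-Lipschitz denoisers are known for proximal maps of convex functions [19] and for the projection onto the convex hull of a manifold [9]. That a $1$-Lipschitz constraint degrades learned denoisers has been observed numerically, for example in [13]. We are not aware of an earlier determination of the rate in $\varepsilon$.

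#### 1.2.2 Lipschitz extensions and Lipschitz networks

Taking the convex envelope of an infimum of upper barriers is the method of Azagra, Le Gruyer and Mudarra [4]. Their barriers are paraboloids, whose Laplacian is of order $D$. That convex envelopes preserve upper bounds on second derivatives is classical [2]. Our barriers combine a variant of the $Q$-aggregation functional [7] with Gaussian smoothing, which is used to control traces of Hessians in [1].

Approximation by networks that preserve the Lipschitz constant is studied in [10, 12, 18]. These results do not provide dampening. Simulating Boolean circuits by piecewise linear ones, as we do in Section 5, is a standard device [8].

#### 1.2.3 Small ball probabilities and convex hulls

The link between small ball probabilities and metric entropy is due to Kuelbs and Li [14] and Li and Linde [17]. We use their argument in the proof of Theorem 4.1. Lemma 2.2 is a form of Talagrand's chaining bound, see [15]. The exponent in Theorem 1.2 corresponds to the entropy of convex hulls [5, 21] at resolution $\sqrt\varepsilon$. The new point is that a single map attains this entropy at all points and all scales.

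### 1.3 Outline

Section 2 introduces the small ball function and estimates it for several classes of data sets. Section 3 constructs the extension. Section 4 contains the lower bounds, and Section 5 the realization by ReLU networks.

## 2 Admissible data sets

We write $B(x,R)$ for the closed Euclidean ball and $\gamma$ for the law of $G$. The constant $C$ is universal unless stated otherwise and may change from line to line. We use two Gaussian inequalities.

- **(G1)** For countably many closed, convex, symmetric sets, $\gamma(\bigcap_iA_i)\ge\prod_i\gamma(A_i)$. This is Royen's correlation inequality [20].
- **(G2)** For a closed set $A$, $\mathbb E\operatorname{dist}(G,A)^2\le-2\log\gamma(A)$. This follows from Talagrand's inequality $W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\,|\,\gamma)$ [22], with $\mu=\gamma(\cdot\,|\,A)$.

**Definition 2.1.** For $x\in\mathcal M$ and $R>0$, let $S_{x,R}=(\mathcal M\cap B(x,R)-x)/R$. The *small ball function* of $\mathcal M$ is
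$$\varphi_{\mathcal M}(\theta)=\sup_{x\in\mathcal M,\,R>0}\ -\log\mathbb P\Big(\sup_{v\in S_{x,R}}|\langle G,v\rangle|\le\theta\Big).$$
We also set
$$K_{\mathcal M}(\varepsilon)=\inf_{\theta>0}\Big\{\frac{\theta^2}{\varepsilon}+\sum_{j\ge0}\varphi_{\mathcal M}(2^{j/2}\theta)\Big\}.$$

If $\varphi_{\mathcal M}(\theta)\le a\theta^{-\beta}$ for all $\theta>0$, then the choice $\theta^{\beta+2}=a\varepsilon$ gives
$$K_{\mathcal M}(\varepsilon)\le\Big(1+\frac1{1-2^{-\beta/2}}\Big)a^{2/(\beta+2)}\varepsilon^{-\beta/(\beta+2)}.\tag{2.1}$$
The following lemma produces such power laws.

**Lemma 2.2.** *Let $d,s,A\ge1$, $H>0$ and $S\subset\mathbb R^D$. Suppose that there are sets $V_i\subset B(0,1)$, $i\ge0$, with $\#V_i\le(A2^i)^d$ and*
$$\sup_{v\in S}|\langle c,v\rangle|\le H\sum_{i\ge0}2^{-is}\max_{u\in V_i}|\langle c,u\rangle|\qquad\text{for all }c\in\mathbb R^D.$$
*Then, for all $\theta>0$,*
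$$-\log\mathbb P\Big(\sup_{v\in S}|\langle G,v\rangle|\le\theta\Big)\le Cs\,(2A)^d\big(24H\sqrt d/\theta\big)^{d/s}.$$

*Proof.* Let $I\in\mathbb Z$ be minimal with $24H\sqrt d\,2^{-Is}\le\theta$. Put $t_n=4\sqrt d\,2^{ns-|n|/2}$ for $n\in\mathbb Z$. Since $\sum_n2^{-|n|/2}\le6$, the event in question holds if $|\langle G,u\rangle|\le t_{i-I}$ for all $i$ and all $u\in V_i$. By (G1), the left-hand side is at most
$$(A2^I)^d\sum_{n\in\mathbb Z}2^{nd}\big(-\log\mathbb P(|G_1|\le t_n)\big).$$
The bracket in the sum is at most $2\exp(-8d2^n)$ for $n\ge0$, and at most $(s+1)|n|+2$ for $n<0$. Hence the sum is at most $Cs$. By minimality, $2^I\le2(24H\sqrt d/\theta)^{1/s}$. ∎

### 2.1 Smooth data manifolds

**Proposition 2.3.** *If $\mathcal M=F([0,1]^d)$ with $F\in\mathcal F(d,s,B)$, then $K_{\mathcal M}(\varepsilon)\le C(d,s,B)\,\varepsilon^{-d/(d+2s)}$.*

*Proof.* Here $C$ may depend on $d,s,B$. Fix $x=F(p)$ and $R>0$. Since $F$ does not decrease distances, $\mathcal M\cap B(x,R)\subset F(Q)$ for a cube $Q\subset[0,1]^d$ of side $\min\{2R,1\}$ containing $p$.

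Split $Q$ into $2^{id}$ congruent cubes. On each of them, let $T_i$ be the Taylor polynomial of $F$ of degree $s-1$ at the center. Put $T_{-1}=x$. Then $|F-T_i|\le CR2^{-is}$ on $Q$ for all $i\ge-1$, and $F-x=\sum_{i\ge0}(T_i-T_{i-1})$.

On a cube of level $i$, rescaled to $[0,1]^d$, the difference $T_i-T_{i-1}$ is a polynomial with at most $s^d$ coefficients in $\mathbb R^D$. Each coefficient has norm at most $CR2^{-is}$. To see this, pair with a unit vector and use the equivalence of norms on scalar polynomials of degree below $s$.

Thus Lemma 2.2 applies to $S_{x,R}$ with $A=s$ and $H=C$. We obtain $\varphi_{\mathcal M}(\theta)\le C\theta^{-d/s}$, and (2.1) with $\beta=d/s$ completes the proof. ∎

### 2.2 Data sets without smoothness

**Proposition 2.4.** *Let $A,d\ge1$. Suppose that $\mathcal M\cap B(x,R)$ can be covered by $(AR/\rho)^d$ balls of radius $\rho$ whenever $x\in\mathcal M$ and $0<\rho\le R$. Then $K_{\mathcal M}(\varepsilon)\le CA^2d\,\varepsilon^{-d/(d+2)}$.*

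*Proof.* Cover $S_{x,R}$ by at most $(A2^i)^d$ balls of radius $2^{-i}$, each of which meets $S_{x,R}$. For $i=0$ use $B(0,1)$. Link every center of level $i\ge1$ to a center of level $i-1$ at distance at most $3\cdot2^{-i}$.

Each point of $S_{x,R}$ is a limit of sums of links, one from each level. Lemma 2.2 with $s=1$ and $H=3$ gives $\varphi_{\mathcal M}(\theta)\le C(144A\sqrt d/\theta)^d$. Now apply (2.1) with $\beta=d$. ∎

**Remark 2.5.** The manifolds of [16] are unions of $J$ pieces, on each of which an orthogonal projection of rank $d$ has a $2$-Lipschitz inverse. By comparing volumes, a $\rho$-separated subset of $\mathcal M\cap B(x,R)$ has at most $J(5R/\rho)^d$ points for $\rho\le R$. Proposition 2.4 therefore applies both with the parameters $(5J^{1/d},d)$ and with $(5,d+\log J)$. This gives
$$K_{\mathcal M}(\varepsilon)\le C\min\big\{dJ^{2/d}\varepsilon^{-d/(d+2)},\ (d+\log J)/\varepsilon\big\}.$$

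## 3 Noise-dampening extension of Lipschitz functions

We now state the main result. Together with Proposition 2.3, it proves the first part of Theorem 1.2.

**Theorem 3.1.** *For every $\mathcal M$ and every $\varepsilon\in(0,1]$,*
$$\kappa_{\mathcal M}(\varepsilon)\le5000\,K_{\mathcal M}(\varepsilon).$$

**Remark 3.2.**

1. The extension has the form $h\circ\Pi$, where $h$ is any $1$-Lipschitz extension of $f$. The map $\Pi$ fixes $\mathcal M$ and depends neither on $f$ nor on $\sigma$.
2. For an $L$-Lipschitz $f$, scaling gives the Lipschitz constant $(1+\varepsilon)L$ and multiplies the dampening constant by $L^2$.

The Laplacian enters through the following observation. If $w$ is convex and $\nabla w$ is $\Lambda$-Lipschitz, then the Baillon–Haddad inequality states that
$$|\nabla w(y')-\nabla w(y)|^2\le\Lambda\langle\nabla w(y')-\nabla w(y),y'-y\rangle .$$
Gaussian integration by parts then gives
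$$\mathbb E|\nabla w(y+\sigma G)-\nabla w(y)|^2\le\Lambda\sigma\,\mathbb E\langle G,\nabla w(y+\sigma G)\rangle=\Lambda\sigma^2\,\mathbb E\Delta w(y+\sigma G).\tag{3.1}$$

### 3.1 A family of barriers

Fix a finite set $X\subset\mathcal M$ and numbers $\theta,r_0>0$. Put
$$m=\sum_{j\ge0}\varphi_{\mathcal M}(2^{j/2}\theta),\qquad\tau=\frac\varepsilon4,\qquad b=\frac{\tau}{12\theta},\qquad\nu=\min\Big\{\frac\varepsilon3,\frac{\theta^2}D\Big\}.$$
For $x\in X$ and $z\in\operatorname{conv}(X-x)$, let
$$p_x(z)=\min\Big\{\sum_{v\in X-x}w_v|v|^{3/2}\ :\ w_v\ge0,\ \sum_vw_v=1,\ \sum_vw_vv=z\Big\}.$$
This function is convex and piecewise affine. For $r>0$ and $\ell_x(y)=\langle x,y\rangle-|x|^2/2$, define
$$W_{x,r}(y)=\max_{z\in\operatorname{conv}(X-x)}\Big\{\langle y,z\rangle-\frac{1-\tau}2|z|^2-\tau\sqrt r\,p_x(z)\Big\},\tag{3.2}$$
$$U_{x,r}(y)=\ell_x(y)+\mathbb E\,W_{x,r}(y-x+brG)+\tau r^2+\frac\nu2|y-x|^2.\tag{3.3}$$

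The function $W_{x,r}$ is the Legendre transform of a $(1-\tau)$-strongly convex function. Hence it is convex, its gradient is the unique maximizer in (3.2), and this gradient has Lipschitz constant at most $(1-\tau)^{-1}\le1+\varepsilon/3$. Also $0\le W_{x,r}(y)\le|y|^2$. It follows that $U_{x,r}$ is smooth and satisfies
$$0\le\nabla^2U_{x,r}\le\Lambda:=1+\tfrac23\varepsilon,\qquad U_{x,r}(x)\le\ell_x(x)+(b^2D+1)r^2.\tag{3.4}$$

Moreover,
$$U_{x,r}\ge\ell_{x'}\qquad\text{for all }x,x'\in X,\ r>0.\tag{3.5}$$
Indeed, let $v=x'-x$. Apply Jensen's inequality in (3.3), take $z=v$ in (3.2), and use $\sqrt r\,|v|^{3/2}\le|v|^2/2+r^2$. This yields $U_{x,r}(y)\ge\ell_x(y)+\langle y-x,v\rangle-|v|^2/2=\ell_{x'}(y)$.

The next lemma is the core of the proof.

**Lemma 3.3.** *Fix $x\in X$ and $y\in\mathbb R^D$. If $r$ minimizes $r'\mapsto U_{x,r'}(y)$ on $[r_0,\infty)$, then*
$$\Delta U_{x,r}(y)\le\kappa_0:=11m+2500\,\theta^2/\varepsilon .$$

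*Proof.* Put $\sigma=br$ and
$$Z=\nabla W_{x,r}(y-x+\sigma G),\qquad \mathcal J=\sigma\,\mathbb E\langle G,Z\rangle,\qquad \mathcal P=\tau\sqrt r\,\mathbb E\,p_x(Z).$$
Integration by parts gives $\Delta U_{x,r}(y)=\mathcal J/\sigma^2+\nu D$. With $Z_0=\nabla W_{x,r}(y-x)$, inequality (3.1) gives
$$\mathbb E|Z-Z_0|^2\le\tfrac43\mathcal J.\tag{3.6}$$

*Step 1: optimality of $r$.* The maximizer in (3.2) is unique and lies in a fixed compact set. By Danskin's theorem, $W_{x,r}(y)$ is continuously differentiable in $(y,r)$, and we may differentiate under the expectation. The right derivative at a minimizer is nonnegative, so
$$0\le r\,\partial_rU_{x,r}(y)=\mathcal J-\tfrac12\mathcal P+2\tau r^2.$$
In other words,
$$\mathcal P\le2\mathcal J+4\tau r^2.\tag{3.7}$$

*Step 2: splitting the noise.* Consider the closed, convex, symmetric set
$$\mathcal C=\bigcap_{j\ge0}\big\{c:\ |\langle c,v\rangle|\le2^{j/2}\theta\ \text{ for all }v\in S_{x,2^jr}\big\}.$$
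By (G1), $\gamma(\mathcal C)\ge e^{-m}$. Write $G=G'+G''$, where $G'$ is the point of $\mathcal C$ nearest to $G$. Then $\mathbb EG''=0$ by symmetry, and $\mathbb E|G''|^2\le2m$ by (G2).

For $v\in X-x$, let $j\ge0$ be minimal with $|v|\le2^jr$. Then
$$\langle G',v\rangle\le2^{3j/2}\theta r\le\theta r+3\theta|v|^{3/2}/\sqrt r.$$
Averaging with the weights that define $p_x(Z)$ gives $\langle G',Z\rangle\le\theta r+3\theta p_x(Z)/\sqrt r$. By the choice of $b$,
$$\sigma\,\mathbb E\langle G',Z\rangle\le\tfrac1{12}\tau r^2+\tfrac14\mathcal P.\tag{3.8}$$
For the other part, the Cauchy–Schwarz inequality and (3.6) give
$$\sigma\,\mathbb E\langle G'',Z\rangle=\sigma\,\mathbb E\langle G'',Z-Z_0\rangle\le\sigma\sqrt{\tfrac83m\mathcal J}\le\tfrac14\mathcal J+\tfrac83m\sigma^2.\tag{3.9}$$

*Step 3: conclusion.* Adding (3.8) and (3.9) and inserting (3.7), we obtain
$$\mathcal J\le\tfrac34\mathcal J+\tfrac83m\sigma^2+\tfrac{13}{12}\tau r^2.$$
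Hence $\mathcal J/\sigma^2\le\frac{32}3m+\frac{13}3\tau/b^2\le11m+2496\,\theta^2/\varepsilon$. Finally, $\nu D\le\theta^2/\varepsilon$. ∎

### 3.2 Gluing the barriers

Let
$$u(y)=\min_{x\in X,\ r\ge r_0}U_{x,r}(y),$$
and let $\psi$ be the convex envelope of $u$. We have
$$U_{x,r}(y)\ge\ell_x(y)+\tau r^2+\tfrac\nu2|y-x|^2.\tag{3.10}$$
So the minimum is attained, and $u$ is continuous and grows superlinearly.

**Proposition 3.4.** *The map $\nabla\psi$ is $(1+\frac23\varepsilon)$-Lipschitz and $2\kappa_0$-dampening. For all $x\in X$,*
$$|\nabla\psi(x)-x|\le2r_0\sqrt{b^2D+1}.$$

*Proof.* Fix $y$. Since $u$ is continuous and superlinear, there is a finite convex combination $y=\sum_i\lambda_iy_i$ with $\psi(y)=\sum_i\lambda_iu(y_i)$. Let $U_i$ be a barrier that attains the minimum at $y_i$. For all $h\in\mathbb R^D$,
$$\psi(y+h)\le T(h):=\sum_i\lambda_iU_i(y_i+h),$$
with equality at $h=0$. By (3.4), $\nabla^2T\le\Lambda$. By Lemma 3.3, $\Delta T(0)\le\kappa_0$.

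Thus the convex function $\psi$ is differentiable at $y$, and
$$\psi(y+h)\le\psi(y)+\langle\nabla\psi(y),h\rangle+\tfrac\Lambda2|h|^2.$$
As this holds for all $y$ and $h$, the gradient is $\Lambda$-Lipschitz. Wherever the gradient is differentiable, $\nabla^2\psi(y)\le\nabla^2T(0)$. So $\Delta\psi\le\kappa_0$ almost everywhere, and (3.1) gives the dampening.

By (3.5), $\psi-\ell_x\ge0$. A nonnegative function $w$ with $2$-Lipschitz gradient satisfies $|\nabla w|^2\le4w$. Apply this to $w=\psi-\ell_x$ at $x$, and use (3.4) with $r=r_0$. ∎

*Proof of Theorem 3.1.* Apply Proposition 3.4 to increasing finite sets whose union is dense in $\mathcal M$, while $r_0\to0$ and $\theta$ stays fixed. By the Arzelà–Ascoli theorem, a subsequence of the gradients converges locally uniformly to a $(1+\varepsilon)$-Lipschitz map $\Pi$ that fixes $\mathcal M$. By Fatou's lemma, $\Pi$ is $2\kappa_0$-dampening.

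Given $f$, let $h$ be a $1$-Lipschitz extension from Kirszbraun's theorem. Then $h\circ\Pi$ extends $f$ and satisfies the same two bounds. Since $2\kappa_0\le5000(m+\theta^2/\varepsilon)$, it remains to take the infimum over $\theta$. ∎

## 4 Optimality of the trade-off

The small ball function determines the power laws of $\kappa_{\mathcal M}$ for every set, uniformly in the ambient dimension.

**Theorem 4.1.** *Let $\beta>0$, $\alpha=\beta/(\beta+2)$, and*
$$\mathsf a=\sup_{\theta>0}\theta^\beta\varphi_{\mathcal M}(\theta),\qquad\mathsf b=\sup_{0<\varepsilon\le1}\varepsilon^\alpha\kappa_{\mathcal M}(\varepsilon).$$
*Then $C_\beta^{-1}\mathsf a^{2/(\beta+2)}\le\mathsf b\le C_\beta\,\mathsf a^{2/(\beta+2)}$, where $C_\beta$ depends only on $\beta$.*

All lower bounds in this section come from the denoising problem $f=\mathrm{id}$. They use (1.1) only at points of the convex hull of $\mathcal M$.

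**Lemma 4.2.** *We have $\kappa_{\mathcal M}(\varepsilon)\ge1$. Moreover, suppose that $\rho^2\ge48\varepsilon R^2$ and that $z_1,\dots,z_N\in\operatorname{conv}(\mathcal M\cap B(x,R))$ have mutual distances in $[\rho,4\rho]$. Then*
$$\log N\le514\,\kappa_{\mathcal M}(\varepsilon).$$

*Proof.* Let $g$ be a $(1+\varepsilon)$-Lipschitz, $\kappa$-dampening map that fixes $\mathcal M$. Letting $\sigma\to0$ in (1.1) gives $\|Dg\|_{\mathrm{HS}}^2\le\kappa$ almost everywhere. So $g$ is $\sqrt\kappa$-Lipschitz. Since it fixes two points, $\kappa\ge1$.

For a convex combination $z=\sum_k\lambda_kx_k$ of points of $\mathcal M\cap B(x,R)$,
$$|g(z)-z|^2=\sum_k\lambda_k\big(|g(z)-g(x_k)|^2-|z-x_k|^2\big)\le3\varepsilon\sum_k\lambda_k|z-x_k|^2\le3\varepsilon R^2.\tag{4.1}$$
In particular, $|g(z_i)-z_i|\le\rho/4$.

Take $\sigma^2=\rho^2/(32\kappa)$. By Markov's inequality, $|g(z_i+\sigma G)-z_i|<\rho/2$ with probability at least $1/2$. So the index $i$ can be recovered from $z_i+\sigma G$ with probability at least $1/2$. The Kullback–Leibler divergences between these $N$ Gaussian laws are at most $(4\rho)^2/(2\sigma^2)=256\kappa$. Fano's inequality gives $\frac12\log N\le256\kappa+\log2$. ∎

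We write $N(S,V)$ for the least number of translates of $V$ needed to cover $S$, and $B_2=B(0,1)$. The duality theorem of Artstein, Milman and Szarek [3] provides universal constants $C,c>0$ such that
$$\log N(B_2,V^\circ)\le C\log N(V,cB_2)\tag{4.2}$$
for every symmetric convex body $V$ with polar $V^\circ$. The other Gaussian facts used below are classical, see [15].

*Proof of Theorem 4.1.* The upper bound on $\mathsf b$ follows from Theorem 3.1 and (2.1). For the converse, note that $1\le\mathsf b\le D$. In this proof $C$ may depend on $\beta$.

*Step 1: entropy of local convex hulls.* Fix $x$ and $R$, and let $T=\operatorname{conv}S_{x,R}\subset B_2$. Let $\rho\le1$. Apply Lemma 4.2, after rescaling, to maximal $\rho$-separated subsets of the intersections of $T$ with balls of radius $2\rho$. This gives
$$\log N(T,\rho B_2)\le\log N(T,2\rho B_2)+514\,\kappa_{\mathcal M}(\rho^2/48).$$
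Summing over dyadic scales yields $\log N(T,\rho B_2)\le C\mathsf b\rho^{-2\alpha}$. For the closure $V$ of $T-T$, it follows that
$$\log N(V,\rho B_2)\le C\mathsf b\rho^{-2\alpha}\qquad\text{for all }\rho>0.\tag{4.3}$$

We may assume $V\ne\{0\}$ and work in its span. Put
$$\|c\|=\sup_{v\in V}\langle c,v\rangle,\qquad\varphi(\theta)=-\log\mathbb P(\|G\|\le\theta),\qquad a=\sup_{\theta>0}\theta^\beta\varphi(\theta).$$
Since $0\in T$, the set $V$ contains $\pm S_{x,R}$. So it suffices to prove $a\le C\mathsf b^{(\beta+2)/2}$.

*Step 2: large $\theta$.* As $\alpha<1$, Dudley's entropy integral and (4.3) give $\mathbb E\|G\|\le C\sqrt{\mathsf b}$. By the equivalence of Gaussian moments, $2\,\mathbb E\|G\|^\beta\le\theta_0^\beta$ for some $\theta_0=C\sqrt{\mathsf b}$. Markov's inequality then gives
$$\varphi(\theta)\le(\theta_0/\theta)^\beta\qquad\text{for }\theta\ge\theta_0.$$
In finite dimensions, $\varphi(\theta)=\mathcal O(\log(1/\theta))$ as $\theta\to0$. Hence $a<\infty$.

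*Step 3: small $\theta$.* Let $\lambda=\sqrt{2\varphi(\theta)}$. Since $\gamma(\theta V^\circ)=e^{-\lambda^2/2}\ge\mathbb P(G_1\le-\lambda)$, Gaussian isoperimetry gives $\gamma(\theta V^\circ+\lambda B_2)\ge1/2$.

The set $\theta V^\circ+\lambda B_2$ is covered by $N(\lambda B_2,\theta V^\circ)$ translates of $2\theta V^\circ$. By Anderson's inequality, each of them has measure at most $e^{-\varphi(2\theta)}$. Using (4.2), (4.3) and $\alpha(\beta+2)=\beta$, we obtain
$$\varphi(2\theta)\le\log2+C\mathsf b(\lambda/\theta)^{2\alpha}\le\log2+C\mathsf b\,a^\alpha\theta^{-\beta}.$$

We use this for $\theta\le\theta_0$ and Step 2 otherwise. The result is $a\le C(\mathsf b^{\beta/2}+\mathsf b\,a^\alpha)$. Since $a<\infty$, $\mathsf b\ge1$ and $1/(1-\alpha)=(\beta+2)/2$, the claim follows. ∎

The second part of Theorem 1.2 concerns a prescribed value of $\varepsilon$. We prove it with an explicit manifold.

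*Proof of Theorem 1.2(2).* Split $[0,1]^d$ into $m=n^d$ congruent cubes with centers $p_1,\dots,p_m$. Fix a smooth $\chi\colon\mathbb R^d\to[0,1]$, supported in $(-\frac12,\frac12)^d$, with $\chi(0)=1$. Define
$$F(p)=\Big(p,\ n^{-s}\sum_{k=1}^m\chi\big(n(p-p_k)\big)e_k\Big)\in\mathbb R^{d+m}.\tag{4.4}$$
The bumps have disjoint supports, so $F\in\mathcal F(d,s,B_0(d,s))$. Its image $\mathcal M$ has diameter at most $\sqrt{d+2}$.

The convex hull of $\mathcal M$ contains $F(p_k)=(p_k,n^{-s}e_k)$. It also contains $(p_k,0)$, which is the midpoint of the images of two opposite corners of the $k$-th cube. Averaging over $k$, with $\bar p$ the center of $[0,1]^d$, we find that it contains
$$z_t=(\bar p,\ n^{-s}t/m)\qquad\text{for all }t\in\{0,1\}^m .$$

By the Gilbert–Varshamov bound, there are at least $e^{m/8}$ vectors $t$ with mutual Hamming distances at least $m/4$. The corresponding points $z_t$ have mutual distances in $[\rho,2\rho]$, where $\rho=\frac12n^{-s-d/2}$. Lemma 4.2 yields
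$$\kappa_{\mathcal M}(\varepsilon)\ge n^d/4112\qquad\text{whenever}\quad n^{-(d+2s)}\ge192(d+2)\varepsilon .$$
Choose the largest such $n$. If there is none, then $\varepsilon>1/(192(d+2))$, and the bound $\kappa_{\mathcal M}\ge1$ suffices. ∎

**Remark 4.3.** The optimal rate cannot be reached with a linear filter in place of $\Pi$. Suppose that $P$ is linear, $\|P\|\le1$, and $|Pv|\ge|v|/(1+\varepsilon)$ for all $v\in\mathcal M-\mathcal M$.

For (4.4), these differences include $(w,\pm n^{-s}e_k)$, where $w=(1,\dots,1)/(2n)$. The parallelogram law gives $|P(0,e_k)|^2\ge\frac14-\frac12\varepsilon dn^{2s-2}$. Hence the dampening constant $\|P\|_{\mathrm{HS}}^2$ of $P$ is at least $n^d/8$ whenever $\varepsilon dn^{2s-2}\le\frac14$.

For $s\ge2$, this can be of order $\varepsilon^{-d/(2s-2)}$. For $s=1$ and $\varepsilon\le1/(4d)$, it can be of order $D$.

## 5 Realization by ReLU networks

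As in [16], $\mathrm R(\Phi)$ denotes the function realized by a ReLU network $\Phi$, and $W(\Phi)$ its number of nonzero weights. Compositions, linear combinations, maxima and minima of realizations are again realizations, at polynomial cost in size.

**Theorem 5.1.** *Let $\mathcal M\subset[0,1]^D$, let $f\colon\mathcal M\to\mathbb R^q$ be $1$-Lipschitz, and let $\varepsilon,\delta\in(0,1]$. Suppose that $\mathcal M$ has a $(\delta/10)$-net $X\subset\mathcal M$ with $n$ points. Then there is a ReLU network $\Phi$ such that*

- *$|\mathrm R(\Phi)-f|\le\delta$ on $\mathcal M$,*
- *$\mathrm R(\Phi)$ is $(1+\varepsilon)$-Lipschitz on $\mathbb R^D$,*
- *$\mathbb E|\mathrm R(\Phi)(y+\sigma G)-\mathrm R(\Phi)(y)|^2\le CK_{\mathcal M}(\varepsilon)\sigma^2$ for all $y\in[0,1]^D$ and $\sigma>0$,*
- *$W(\Phi)\le\big(2nDq/(\varepsilon\delta)\big)^C$.*

**Remark 5.2.** For the manifolds of Theorem 1.2, $n=\mathcal O(\delta^{-d})$, so the size does not grow exponentially in $D$. We do not optimize the universal exponent $C$ or the depth, and we make no claim about training.

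*Proof.* Call a quantity *polynomial* if it is at most $(2nDq/(\varepsilon\delta))^C$. We may assume that $f$ vanishes at a point of $X$, so that $f(\mathcal M)\subset[-\sqrt D,\sqrt D]^q$.

*Step 1: the target function.* Some $S_{x,R}$ contains a unit vector, so $\varphi_{\mathcal M}(1)\ge1/3$ and hence $K_{\mathcal M}(\varepsilon)\ge1/3$. Markov's inequality for $|G|^2$ gives $\varphi_{\mathcal M}(\theta)\le2D/\theta^2$ for $\theta\ge2\sqrt D$. We can therefore choose $\theta\in[\sqrt\varepsilon,2\sqrt D]$ with $\kappa_0\le CK_{\mathcal M}(\varepsilon)$.

Take $\psi$ from Proposition 3.4, with $1/r_0$ polynomial and so large that $|\nabla\psi(x)-x|\le\delta/10$ on $X$.

We also need an explicit Kirszbraun extension of $f|_X$; compare [4, 18]. For a probability vector $w$ on $X$, let $x_w$ and $f_w$ be the means of $x$ and $f(x)$ under $w$. Put
$$Q_y(w)=\frac12\sum_xw_x\big(|f(x)-f_w|^2-|x-x_w|^2\big)-|x_w-y|^2.$$
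This equals $2\langle y,x_w\rangle-|y|^2-\frac12(|x_w|^2+|f_w|^2)$ plus a linear function of $w$ that does not depend on $y$. So a maximizer $w$ satisfies, for all $w'$,
$$Q_y(w)-Q_y(w')\ge\tfrac12\big(|x_w-x_{w'}|^2+|f_w-f_{w'}|^2\big).\tag{5.1}$$
In particular, $h(y):=f_w$ is well defined. Adding (5.1) for two inputs $y,y'$ with maximizers $w,w'$ gives
$$|h(y)-h(y')|^2\le2\langle y-y',x_w-x_{w'}\rangle-|x_w-x_{w'}|^2\le|y-y'|^2.$$
Since $f$ is $1$-Lipschitz, $Q_y\le0$. For $y\in X$, the point mass at $y$ attains $0$, so $h=f$ on $X$.

The map $g=h\circ\nabla\psi$ is thus $(1+\frac23\varepsilon)$-Lipschitz and $CK_{\mathcal M}(\varepsilon)$-dampening. It satisfies $|g-f|\le4\delta/10$ on $\mathcal M$.

*Step 2: a Boolean circuit for $g$.* We claim that, on any cube of polynomial size centered at $0$, a Boolean circuit of polynomial size evaluates $g$ to any given inverse polynomial accuracy. For $h$, this is convex quadratic programming, by (5.1).

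The vector $\nabla\psi(y)$ has polynomial length. It maximizes the $\frac12$-strongly concave function $z\mapsto\langle y,z\rangle-u^*(z)$, where
$$u^*(z)=\max_{x\in X,\ r\ge r_0,\ y'\in\mathbb R^D}\big\{\langle y',z\rangle-U_{x,r}(y')\big\}.$$
By strong concavity, it suffices to maximize approximately over a polynomial cube, with $u^*$ replaced by a uniform approximation of inverse polynomial accuracy. By (3.10), only polynomially large $|y'|$ and $r$ matter. We make three replacements, each with inverse polynomial error.

1. We restrict $r$ to a grid of polynomial size. This is possible because $\partial_rU_{x,r}$ is polynomially bounded on the relevant range.
2. We replace the expectation in (3.3) by an average over polynomially many fixed vectors of polynomial length. Such vectors exist because $W_{x,r}$ is $\sqrt D$-Lipschitz. Indeed, for fixed $(x,r,y')$, an average of $N$ independent samples errs by more than $\zeta$ with probability at most $2\exp(-N\zeta^2/(2Db^2r^2))$. Now take a union bound over $x$, $r$ and a net of values $y'$, whose cardinality has polynomial logarithm.
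3. We round all coefficients to rationals of polynomial bit length.

Three nested levels of concave maximization remain. The innermost is over the weights in (3.2). The next is over $y'$ in a cube, once for each pair $(x,r)$. The outermost is over $z$ in a cube.

The ellipsoid method maximizes a concave function given by an evaluation oracle over a cube or a simplex, in time polynomial in the input length and the number of required digits [11, Section 4.3]. Nesting it three times gives a polynomial-time algorithm. Hard-wiring the data gives the circuit.

*Step 3: a network with a polynomial Lipschitz constant.* Put
$$R=1+\sqrt{3qD^3},\qquad\omega=\frac{\delta}{10\sqrt D},\qquad\zeta=\frac{\varepsilon\omega}{6D},$$
and let $\Omega=[-R,R]^D$ and $\Omega'=[-R-1,R+1]^D$. We construct a realization $g_0$ of polynomial size and polynomial Lipschitz constant with $|g_0-g|\le\zeta$ on $\Omega'$. We treat one component of $g$ at a time. After adding a constant, it takes values in $[0,V]$ on $\Omega'$, with $V$ polynomial.

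Let $t>0$ be inverse polynomial and $t'=t/(4(D+1))$. For $k=0,\dots,D$, consider the grid $\Gamma_k^D$, where $\Gamma_k=t(\mathbb Z+\frac k{D+1})$, and put
$$d_k(y)=\min_j\operatorname{dist}(y_j,\Gamma_k).$$
On $\Omega'$, this is a $1$-Lipschitz realization of polynomial size. Each coordinate of $y$ is closer than $2t'$ to at most one $\Gamma_k$. So for every $y$ there is a $k$ with $d_k(y)\ge2t'$.

On $\Omega'\cap\{d_k\ge t'\}$, the binary digits of the index of the grid cell containing $y$ are given exactly by univariate piecewise linear functions with polynomially many pieces. Boolean gates are realized exactly by $1-a$ and $\max\{a+a'-1,0\}$. By Step 2, for small enough $t$, there is a realization $c_k$ of polynomial size with the following properties:

- it takes values in $[0,V]$;
- on $\Omega'\cap\{d_k\ge t'\}$, it is constant in each cell and within $\zeta/\sqrt q$ of the component of $g$.

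Define the component of $g_0$ as
$$\max_k\ \min\Big\{c_k,\ \frac V{t'}\max\{d_k-t',0\}\Big\}.$$
In each cell, the inner minimum is unchanged if $c_k$ is replaced by its constant value, and it vanishes near the cell boundary. So it is $V/t'$-Lipschitz on $\Omega'$. It is zero where $d_k\le t'$, it never exceeds $c_k$, and it equals $c_k$ where $d_k\ge2t'$. This proves the error bound. Composing with the projection onto $\Omega'$ makes the Lipschitz bound global.

*Step 4: restoring the Lipschitz constant.* Let $\xi$ be uniform on $[-\omega,\omega]^D$, and put
$$\bar g=\mathbb E\,g(\cdot+\xi),\qquad\bar g_0=\mathbb E\,g_0(\cdot+\xi).$$
By Jensen's inequality, $\bar g$ satisfies the same Lipschitz and dampening bounds as $g$. On $\Omega$, each partial derivative of $\bar g_0-\bar g$ has norm at most $\zeta/\omega$. Hence $\|D\bar g_0-D\bar g\|\le\varepsilon/(6\sqrt D)$ there.

Let $g_1=\frac1N\sum_{i=1}^Ng_0(\cdot+\xi_i)$, where the $\xi_i$ are independent copies of $\xi$. If the network for $g_0$ has $S$ neurons, then $g_0$ is affine on the open cells of an arrangement of at most $H=S2^S$ hyperplanes, one for each neuron and activation pattern. Set $Dg_0=0$ on these hyperplanes.

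As $y$ varies, the tuple $(Dg_0(y+\xi_i))_{i\le N}$ takes at most $(2NH+1)^D$ values, since this bounds the number of faces of an arrangement of $NH$ hyperplanes. Apply symmetrization and the maximal inequality for finitely many sub-Gaussian variables [6] to each matrix entry. This gives
$$\mathbb E\operatorname*{ess\,sup}_y\|Dg_1(y)-D\bar g_0(y)\|\le CqD\operatorname{Lip}(g_0)\sqrt{\frac{D\log(2NH+1)}N}.$$
Since $\log H$ is polynomial, the right-hand side is at most $\varepsilon/(6\sqrt D)$ for some polynomial $N$. We can therefore fix $\xi_1,\dots,\xi_N$ such that, on $\Omega$,
$$\operatorname{Lip}(g_1-\bar g)\le\frac{\varepsilon}{3\sqrt D},\qquad|g_1-g|\le\zeta+2\omega\sqrt D\le\frac{3\delta}{10}.\tag{5.2}$$

*Step 5: conclusion.* Let $\mathrm R(\Phi)$ be $g_1$, preceded by the projection onto $\Omega$ and followed by the projection onto $[-\sqrt D,\sqrt D]^q$. The size is polynomial. The accuracy and the Lipschitz bound follow from Step 1 and (5.2).

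It remains to check the dampening at $y\in[0,1]^D$. If $\sigma^2\ge qD$, then the squared diameter of the range is at most $4\sigma^2$, and we are done. Otherwise, (5.2) gives
$$|\mathrm R(\Phi)(y+\sigma G)-\mathrm R(\Phi)(y)|\le|\bar g(y+\sigma G)-\bar g(y)|+\frac{\sigma|G|}{\sqrt D}+2\sigma|G|\,\mathbf 1_{\{\sigma|G|>R-1\}}.$$
The first two terms have second moments at most $CK_{\mathcal M}(\varepsilon)\sigma^2$ and $\sigma^2$. The third has second moment at most $4\sigma^4\,\mathbb E|G|^4/(R-1)^2\le4\sigma^2$. Since $K_{\mathcal M}(\varepsilon)\ge1/3$, the proof is complete. ∎
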